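\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Wout}{\mathbf{W}_{\mathrm{out}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Universal approximation without embedding: the exact number of feature nodes in a Physics-Informed Broad Learning System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Physics-Informed Broad Learning System (PIBLS) solves partial differential equations using random enhancement nodes that see the $D$ input coordinates only through a layer of random feature nodes. Its universality proof takes enough feature nodes to embed the domain, which can require $2D+1$ of them. This article determines how many are actually needed. We prove a Stone--Weierstrass theorem for Sobolev spaces: the functions of an analytic map are dense in $W^{s,p}$ if and only if its double points have codimension at least $\max\{1,sp\}$ and its singular points have codimension at least $(s-1)p$. This yields the exact threshold for almost sure universality for every nonconstant analytic feature activation. For $s\ge1$ it never exceeds $D+\lceil sp\rceil$. For example, with sine features and $D\ge3$, the least-squares Poisson solver converges almost surely with $D+4$ feature nodes and can fail with $D+3$. On certain closed manifolds, even trained analytic features cannot improve on $D+\lceil sp\rceil$. Finally, we find the cost of giving up the embedding: at the critical codimension, accuracy $\epsilon$ in $H^s$ takes output weights of size $\exp\exp(\Theta(\epsilon^{-2}))$.
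\end{abstract}

\section{Introduction}
Many mesh-free solvers for partial differential equations (PDEs) minimize the residual of the equation over a family of neural networks. Physics-Informed Neural Networks train every parameter~\cite{PINN}. Physics-Informed Extreme Learning Machines freeze a random hidden layer and fit only the output weights~\cite{PIELM}. In both cases the family must approximate derivatives as well as values, so the relevant notion of universality is density in a Sobolev space.

The Broad Learning System (BLS) of Chen and Liu~\cite{BLS,BLSUA} has two frozen layers, called feature nodes and enhancement nodes. Yu et al.~\cite{PIBLS} recently turned it into a PDE solver, PIBLS, and gave a universality theorem in $H^1$ and $H^2$. Their argument first takes so many feature nodes that the feature map $z$ is a smooth embedding. It then holds $z$ fixed and adds enhancement nodes. The required number of feature nodes is not specified, although it is the input dimension of every enhancement node. We ask what this number is, and whether an embedding is needed at all.

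Earlier results treat two extreme cases. For uniform approximation, a feature map must be injective~\cite{KB}, and for approximation in $C^s$ with $s\ge1$, Nachbin's theorem~\cite{Nachbin} says that it must be an embedding. In analogy with Whitney's theorem~\cite{Whitney}, Amir et al.~\cite{Amir} showed that $2D+1$ random analytic nodes are injective on $\R^D$. At the other extreme, $D+1$ generic measurements give injectivity outside a null set~\cite{BGS}, which is what matters in $L^p$. For first-order Sobolev spaces, Fornasier, Savar\'e and Sodini~\cite{FSS} characterize dense subalgebras through relaxed gradients of distance functions, a criterion that does not count generators. Recent work on the injectivity of ReLU layers~\cite{Xie} and on the minimal width of trained deep networks~\cite{CW} concerns different thresholds. We know of no earlier determination of the number of frozen features needed in Sobolev norms.

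We show that this number moves from one extreme to the other as the norm becomes stronger. Our contributions are the following.
\begin{itemize}
\item We characterize the analytic maps $z$ for which the functions $F\circ z$ are dense in $W^{s,p}$ (Theorem~\ref{thm:SW}). Neither injectivity nor immersivity is necessary.
\item We determine the exact number of random feature nodes needed for almost sure universality, for every nonconstant analytic activation, every $D$, every integer $s\ge0$ and every $1<p<\infty$ (Theorem~\ref{thm:count} and Table~\ref{tab:count}). The leading term is $D$, where embedding generally needs $2D$. The same threshold governs the least-squares solver (Theorem~\ref{thm:solver}).
\item On closed manifolds, we show that random $\tanh$ features obey the same upper bound, and that on certain manifolds no analytic feature map can do better (Theorem~\ref{thm:manifold}).
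\item We determine how fast the output weights grow when $z$ is universal but is not an embedding (Theorem~\ref{thm:weights}).
\end{itemize}

\section{Methodology}
This section defines the network and the two sets that measure the failure of $z$ to be an embedding. It then lists the geometric facts used in the proofs.

\subsection{The PIBLS structure}
Let $\Omega\subset\R^D$ be the closure of a bounded Lipschitz domain. Throughout, $s\ge0$ is an integer, $1<p<\infty$, $H^s=W^{s,2}$, and
\[
\kappa_s=\max\{1,\lceil sp\rceil\},\qquad \kappa_{-1}=1.
\]
The grouping of nodes in~\cite{PIBLS} plays no role here, so $n$ and $m$ denote the total numbers of feature and enhancement nodes. The network is
\[
z_i(x)=\phi(w_i\cdot x+b_i),\qquad h_j(x)=\xi(v_j\cdot z(x)+\beta_j),\qquad
\hat u=[z_1,\dots,z_n\mid h_1,\dots,h_m]\,\Wout ,
\]
where $z=(z_1,\dots,z_n)$ and only $\Wout$ is trained.

\begin{assumption}[Activations]
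The functions $\phi,\xi:\R\to\R$ are real analytic, $\phi$ is not constant, and $\xi$ is not a polynomial.
\end{assumption}

\begin{assumption}[Sampling]
All entries of $w_i,b_i,v_j,\beta_j$ are independent and uniform on $[-R,R]$.
\end{assumption}

Some condition beyond the smoothness assumed in~\cite{PIBLS} is needed. A smooth nonconstant $\phi$ can be constant on the bounded range of its arguments, and then no number of nodes suffices.

\begin{definition}[Universality with $n$ Feature Nodes]
Let $V_{n,m}$ be the span of $z_1,\dots,z_n,h_1,\dots,h_m$, and let $V_n=\bigcup_mV_{n,m}$. The network is \emph{universal in $W^{s,p}(\Omega)$} if $V_n$ is dense in that space.
\end{definition}

\subsection{Double points and singular points}
\begin{definition}[Exceptional Sets]
For any $\R^n$-valued map $z$ that is analytic near $\Omega$, with Jacobian $J$, put
\[
E=\{x\in\Omega: z(y)=z(x)\text{ for some }y\in\Omega\setminus\{x\}\},\qquad
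S=\{x\in\Omega:\operatorname{rank}J(x)<D\},
\]
and let $\A(z)=\{F\circ z:F\in C^\infty(\R^n)\}$.
\end{definition}
Thus $z$ is an embedding exactly when $E=S=\emptyset$. We write $\codim X=D-\dim X$, with $\dim\emptyset=-\infty$. In particular, $\codim X>D$ means that $X$ is empty.

\subsection{Tools from subanalytic geometry}
We call a set \emph{definable} if it is globally subanalytic, and a map definable if its graph is. Balls, polytopes and compact analytic submanifolds are definable. We use the following standard facts~\cite{DM}; for the volume bound, see~\cite{YC}.
\begin{itemize}
\item[(S1)] Definability is preserved by Boolean operations, products, projections and closures. Closures preserve dimension, and projections do not increase it. A map analytic near a compact definable set is definable on that set. A definable family of nonempty sets has a definable selection.
\item[(S2)] Given a nonempty definable set $X$ and finitely many definable maps on it, there is a closed definable set $X'$ with $\dim X'<\dim X$ such that $X\setminus X'$ is an analytic submanifold of dimension $\dim X$ on which the maps are analytic and of locally constant rank.
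\item[(S3)] If $X\subset\R^a\times\R^b$ is definable, then so is the set $Y_k\subset\R^a$ of points whose fiber has dimension $k$, and $\dim X=\max_{k\ge0}(k+\dim Y_k)$.
\item[(S4)] A positive definable function of $t>0$ is at least $t^a$ for some $a>0$ and all small $t$. The $t$-neighborhood of a bounded definable set of codimension $c$ has volume $O(t^c)$ as $t\to0$.
\end{itemize}
If $\Omega$ is definable, then so are $E$ and $S$. We also use Stein's extension operator~\cite{Stein}, which is bounded from $W^{k,q}(\Omega)$ to $W^{k,q}(\R^D)$ for all $k$ and $q$ at once.

\section{Universal approximation capability of a fixed feature layer}
In this section $z$ is an arbitrary map analytic near $\Omega$. We begin with two lemmas whose arguments are standard, the first in network approximation~\cite{Mhaskar,Pinkus} and the second in the theory of removable sets~\cite{AH}.

\begin{lemma}[Closure of the Network]\label{lem:closure}
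Almost surely, $V_n$ and $\A(z)$ have the same closure in $W^{s,p}(\Omega)$ for every $z$.
\end{lemma}

\begin{proof}
Almost surely the points $(v_j,\beta_j)$ are dense in $[-R,R]^{n+1}$. Clearly $V_n\subset\A(z)$. Let a bounded functional $T$ annihilate $V_n$. The function $\Psi(v,\beta)=T(\xi(v\cdot z+\beta))$ is analytic on $\R^{n+1}$ and vanishes on a cube, so it vanishes identically. Hence
\[
0=\partial_v^\alpha\Psi(0,\beta)=\xi^{(|\alpha|)}(\beta)\,T(z^\alpha)
\]
for all $\alpha$ and $\beta$. Since $\xi$ is not a polynomial, $T$ annihilates all polynomials in $z$. Polynomials are dense in $C^s$ on a cube containing $z(\Omega)$, so $T$ annihilates $\A(z)$.
\end{proof}

\begin{lemma}[Functionals on Thin Sets]\label{lem:thin}
Let $T$ be a bounded functional on $W^{s,p}(\R^D)$. Let $U$ be open, and suppose that $U\cap\supp T$ lies in a closed submanifold $M$ of $U$ of codimension $c\ge1$. Then $T(f)=0$ for $f\in C_c^\infty(U)$ in each of the following cases:
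\[
\text{(a) } c\ge sp;\qquad\qquad \text{(b) } c\ge(s-1)p\ \text{ and }\ f|_M=0.
\]
\end{lemma}

\begin{proof}
By a partition of unity, we may work in coordinates $(x',y)\in\R^{D-c}\times\R^c$ in which $M=\{y=0\}$. Take $\chi\in C_c^\infty(\R^c)$ equal to $1$ near $0$, and put $f_t=f\,\chi(y/t)$. Then $T(f)=T(f_t)$. Set $k=0$ in case (a) and $k=1$ in case (b). The derivatives of $f_t$ of order at most $s$ are $O(1+t^{k-s})$ and are supported in a set of volume $O(t^c)$. Thus $f_t$ stays bounded in $W^{s,p}$ and tends to $0$ in $L^p$ as $t\to0$. By reflexivity, $f_t\to0$ weakly in $W^{s,p}$, so $T(f)=0$.
\end{proof}

\begin{theorem}[Stone--Weierstrass Theorem in Sobolev Spaces]\label{thm:SW}
Let $\Omega$ be definable and let $z$ be analytic near $\Omega$. The following are equivalent.
\begin{itemize}
\item[(i)] $\A(z)$ is dense in $W^{s,p}(\Omega)$.
\item[(ii)] The closure of $\A(z)$ contains the coordinate functions $x_1,\dots,x_D$.
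\item[(iii)] $\codim E\ge\max\{1,sp\}$ and $\codim S\ge(s-1)p$.
\end{itemize}
\end{theorem}

Under (iii), the set $S$ may be large enough to carry traces of Sobolev functions, so one cannot simply cut the target off near $E\cup S$. The proof instead lowers the dimension of the support of an annihilating functional.

\begin{proof}
Clearly (i) implies (ii). We prove that (iii) implies (i), and then that (ii) implies (iii).

\step{Sufficiency} Assume (iii), and suppose that a bounded functional $T\ne0$ annihilates $\A(z)$. By restricting functions to $\Omega$, regard $T$ as a functional on $W^{s,p}(\R^D)$. It is a nonzero distribution supported in $\Omega$. Among the compact definable sets $X$ with $\supp T\subset X\subset\Omega$, choose one of least dimension, and put $c=\codim X$. Apply (S2) to $X$, the map $z$, and the indicator functions of $E$ and $S$. We show that $T$ vanishes near every $x_0\in X\setminus X'$. This gives $\supp T\subset X\cap X'$, contradicting the choice of $X$.

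For a small ball $U$ around $x_0$, the set $M=X\cap U$ is a closed submanifold of $U$ of codimension $c$. Both indicator functions and the rank of $z|_M$ are constant on $M$. If $c\ge\kappa_s$, then Lemma~\ref{lem:thin}(a) shows that $T$ vanishes on $U$.

Suppose that $c<\kappa_s$. Then $\dim M>\dim E$, so $M\cap E=\emptyset$. Hence $z|_M$ is injective, and having constant rank, it is an immersion. Put $N=U$ if $x_0\notin S$, and $N=M$ if $x_0\in S$. In either case $z|_N$ is an immersion at $x_0$. After shrinking $U$, there is therefore a smooth map $G:\R^n\to\R^D$ with $G\circ z=\mathrm{id}$ on $N$.

Since $x_0\notin E$, the point $z(x_0)$ lies outside the compact set $z(\Omega\setminus U)$. Choose $\eta\in C_c^\infty(\R^n)$ equal to $1$ near $z(x_0)$, with support disjoint from that set. Choose $\chi\in C_c^\infty(U)$ equal to $1$ near $\Omega\cap z^{-1}(\supp\eta)$. Let $u$ be any test function supported so close to $x_0$ that $\eta\circ z=\chi=1$ on its support, and define
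\[
F=\eta\cdot(u\circ G),\qquad f=u-\chi\cdot(F\circ z)\in C_c^\infty(U).
\]
On $\Omega$ we have $\chi\cdot(F\circ z)=F\circ z$, so $T(u)=T(f)$. On $N$ we have $f=u-\chi\,(\eta\circ z)\,u=0$. If $x_0\notin S$, this says that $f=0$. If $x_0\in S$, then $M\subset S$, so $c\ge(s-1)p$. In that case also $c\ge1$, because $z|_M$ is an immersion at $x_0$ and $z$ is not, and Lemma~\ref{lem:thin}(b) gives $T(f)=0$. In both cases $T(u)=0$.

\step{Necessity for double points} Let $M\subset\Omega$ be a smoothly embedded closed disc of codimension $c$; a disc of dimension zero is a point with counting measure. Stein's extension and the Sobolev embedding in the $c$ normal variables give, for smooth $u$,
\begin{equation}\label{eq:trace}
\|u\|_{L^1(M)}\le C\|u\|_{W^{k,p}(\Omega)}\qquad\text{if }c=0\text{ or }c<kp.
\end{equation}

Suppose that $E\neq\emptyset$. By (S1) there is a definable map $\iota:E\to\Omega$ with $\iota(x)\ne x$ and $z\circ\iota=z$. By (S2), $E$ contains a submanifold of dimension $\dim E$ on which $\iota$ is analytic and the restriction of $z$ has constant rank. If this restriction is an immersion, then so is $\iota$. If not, the constant rank theorem gives local coordinates on the submanifold such that $z$ does not depend on one of them, and we replace $\iota$ by a small translation in that coordinate.

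In both cases we obtain a disc $M\subset E$ of dimension $\dim E$ and an embedding $\iota:M\to\Omega$ with $z\circ\iota=z$ and no fixed points. After shrinking $M$, some difference $x_d-\iota(x)_d$ has a constant nonzero sign. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\int_M(u-u\circ\iota)\quad\text{satisfies}\quad \Lambda|_{\A(z)}=0,\quad \Lambda(x_d)\ne0 .
\end{equation}
If $\codim E<\kappa_s$, then $\Lambda$ is bounded on $W^{s,p}(\Omega)$ by \eqref{eq:trace}, and (ii) fails.

\step{Necessity for singular points} Suppose that $\codim S<(s-1)p$. By (S1) and (S2), some disc $M\subset S$ of dimension $\dim S$ carries a continuous field of unit vectors $\tau(x)\in\ker J(x)$. After shrinking $M$, some component $\tau_d$ has a constant nonzero sign. The functional $u\mapsto\int_M\tau\cdot\nabla u$ is bounded on $W^{s,p}(\Omega)$ by \eqref{eq:trace} with $k=s-1$. It annihilates $\A(z)$ but not $x_d$, so (ii) fails.
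\end{proof}

Apart from compactness, these arguments are local. Lemma~\ref{lem:closure} and the equivalence of (i) and (iii) therefore also hold, with the same proofs in charts, when $\Omega$ is a compact analytic $D$-dimensional submanifold without boundary of a Euclidean space.

\section{Results}
We first apply Theorem~\ref{thm:SW} to the random feature layer and to the least-squares solver. We then consider closed manifolds, and finally the size of the output weights.

\subsection{The exact number of feature nodes}
\begin{definition}[Activation Types]
The activation $\phi$ has \emph{type I} if $\phi'$ has no zero, and \emph{type II} if $\phi$ is injective and $\phi'$ has a zero. It has \emph{type III} if, for some $t_0$, it is injective on $[t_0,\infty)$ and satisfies $\phi(t_0+t)=\phi(t_0-t)$ for all $t$. Otherwise it has \emph{type IV}.
\end{definition}

\begin{table}[ht]
\centering
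\caption{\textbf{Exact numbers of feature nodes.} The thresholds for almost sure embedding and for almost sure universality in $W^{s,p}$ are $n_{\mathrm{emb}}$ and $n^*$. Here $\kappa_s=\max\{1,\lceil sp\rceil\}$.}
\label{tab:count}
\smallskip
\begin{tabular}{clccc}
\toprule
Type & Examples & $n_{\mathrm{emb}}$ & $n^*(s,p)$ & $n^*(2,2)$ for $D\ge4$\\
\midrule
I & $\tanh$, softplus & $D$ & $D$ & $D$\\
II & $\tanh^3$, $t+\sin^2t$ & $2D$ & $\min\{D-1+\kappa_{s-1},\,2D\}$ & $D+1$\\
III & $e^{-t^2}$, $\operatorname{sech}$ & $2D$ & $\min\{D+\kappa_s,\,2D\}$ & $D+4$\\
IV & $\sin$, SiLU, GELU & $2D+1$ & $\min\{D+\kappa_s,\,2D+1\}$ & $D+4$\\
\bottomrule
\end{tabular}
\end{table}

The dimension count for $E$ in the next lemma follows~\cite{SYC,Amir}. The argument for type III is the one used in affine phase retrieval~\cite{GSWX}.

\begin{lemma}[Size of the Exceptional Sets]\label{lem:upper}
Let $\Omega$ be definable and $n\ge D$. Almost surely,
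\[
\codim E\ge n-D,\qquad \codim S\ge n-D+1 .
\]
Moreover, almost surely $S=\emptyset$ for type I, $E=\emptyset$ for types I and II, and $E=\emptyset$ for type III when $n\ge2D$.
\end{lemma}

\begin{proof}
Call $\{x:w_i\cdot x+b_i=t\}$ a critical hyperplane of node $i$ if $\phi'(t)=0$. The zeros of $\phi'$ are discrete. Hence, almost surely, any $D$ of the $w_i$ are independent and no point lies on critical hyperplanes of $D+1$ different nodes. The claims for types I and II follow at once.

\step{Singular points} The rows of $J(x)$ are $\phi'(w_i\cdot x+b_i)w_i$. A point of $S$ thus lies on critical hyperplanes of at least $n-D+1$ nodes. Only finitely many critical hyperplanes meet $\Omega$, which gives the bound for $S$.

\step{Double points} Let $\theta\in[-R,R]^{N}$, with $N=n(D+1)$, list the feature parameters. Consider the definable set
\[
Z=\{(x,y,\theta):x,y\in\Omega,\ x\ne y,\ z_\theta(x)=z_\theta(y)\}.
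\]
For $x\ne y$, the linear map $(w,b)\mapsto(w\cdot x+b,w\cdot y+b)$ is onto $\R^2$. So $\phi(w\cdot x+b)-\phi(w\cdot y+b)$ is a nonzero analytic function of $(w,b)$, and the fiber of $Z$ over $(x,y)$ has dimension at most $N-n$. By (S3), $\dim Z\le2D+N-n$. By (S3) again, the fiber over almost every $\theta$ has dimension at most $2D-n$. The set $E$ is a projection of this fiber.

\step{Type III} If $x\ne y$ and $z(x)=z(y)$, then for each $i$ either $w_i\cdot(x-y)=0$, or $(x+y)/2$ lies on a critical hyperplane of node $i$. The first alternative holds for at most $D-1$ nodes and the second for at most $D$. Hence $n\le2D-1$.
\end{proof}

\begin{lemma}[Attainment of the Bounds]\label{lem:lower}
Let $\Omega$ be definable and $D\le n<n_{\mathrm{emb}}$. For $R\ge R_0(\phi,\Omega)$, with positive probability, $\codim S=n-D+1$ for type II, and $\codim E=n-D$ for types III and IV. For $\phi=\sin$, this probability tends to $1$ as $R\to\infty$.
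\end{lemma}

\begin{proof}
By Lemma~\ref{lem:upper}, the first assertion follows once we find a nonempty open set of parameters on which the codimension is at most the stated value.

\step{Type II} Give $n-D+1\le D$ nodes independent weights and critical hyperplanes through a common interior point of $\Omega$. For all nearby parameters these hyperplanes still meet in the interior, and their intersection with $\Omega$ lies in $S$.

\step{Slope ratios} Let $\phi$ be non-injective. Call $(a,a')$ a \emph{regular pair} if $a\ne a'$, $\phi(a)=\phi(a')$ and $\phi'(a)\phi'(a')\ne0$. Its \emph{ratio} is $\phi'(a)/\phi'(a')$. The function $\phi$ has a strict local extremum $t_0$. Each nearby $a\neq t_0$ forms a regular pair with a point $j(a)$ on the other side of $t_0$, and the ratio equals $j'(a)<0$.

Suppose that all regular pairs have the same ratio. Exchanging $a$ and $a'$ inverts the ratio, so it equals $-1$. Then $j(a)=2t_0-a$, and by analyticity $\phi$ is symmetric about $t_0$. The same holds at every local extremum. Two extrema would make $\phi$ periodic and produce a regular pair of ratio $1$. So there is only one, and $\phi$ has type III. Consequently, an activation of type IV has regular pairs with two different ratios.

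\step{Types III and IV} Fix interior points $x_0\ne y_0$. A node \emph{realizes} $(a,a')$ if $w\cdot x_0+b=a$ and $w\cdot y_0+b=a'$. With a suitable bias, every $w$ in the hyperplane $w\cdot(x_0-y_0)=a-a'$ does so. This hyperplane contains $D$ independent vectors if $a\ne a'$, and $D-1$ if $a=a'$.

Let the first $D$ nodes realize a regular pair of ratio $\lambda_1<0$, with an invertible weight matrix $W_1$. Give the other $n-D$ nodes a weight matrix $W_2$ with independent rows, as follows. For type IV, where $n-D\le D$, let them realize a regular pair of ratio $\lambda_2\ne\lambda_1$. For type III, where $n-D\le D-1$, let them realize a pair $(a,a)$ with $\phi'(a)\ne0$, and put $\lambda_2=1$. The map $(x,y)\mapsto z(x)-z(y)$ vanishes at $(x_0,y_0)$. Up to nonzero row factors, its Jacobian there is
\[
\begin{bmatrix}\lambda_1W_1&-W_1\\ \lambda_2W_2&-W_2\end{bmatrix}.
\]
Adding $\lambda_1$ times the second block column to the first shows that the rank is $n$. By the implicit function theorem, for all nearby parameters the zero set contains a manifold of dimension $2D-n$ near $(x_0,y_0)$. The second block column has rank $D$, so the projection of this manifold to the $x$ variable is an immersion. Hence $\dim E\ge2D-n$.

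\step{Sine features} Write $w_i=R\omega_i$, so that the law of the $\omega_i$ does not depend on $R$. With constants depending only on the $\omega_i$, there is a point $\bar x$ within $O(1/R)$ of $x_0$ such that $w_i\cdot\bar x+b_i\in\pi/2+\pi\mathbb Z$ for $i\le D$. The solutions $e$ of the equations $w_i\cdot e=2\pi$, $i>D$, form an affine space of dimension $2D-n$ at distance $O(1/R)$ from the origin. Each solution satisfies $z(\bar x+e/2)=z(\bar x-e/2)$. So for almost every $(\omega_i)$, we have $\dim E\ge2D-n$ for all large $R$ and all biases.
\end{proof}

\begin{theorem}[Exact Number of Feature Nodes]\label{thm:count}
Let $\Omega$ be the closure of any bounded Lipschitz domain, let $\Omega'$ be a closed ball in its interior, and let $n^*=n^*(s,p)$ be given by Table~\ref{tab:count}.
\begin{itemize}
\item[(a)] If $n\ge n^*$, then for every $R>0$ the network is almost surely universal in $W^{s,p}(\Omega)$.
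\item[(b)] If $n<n^*$ and $R\ge R_0(\phi,\Omega')$, then with positive probability some coordinate function has positive distance from $V_n$ in $W^{s,p}(\Omega')$, and hence in $W^{s,p}(\Omega)$. For $\phi=\sin$, this probability tends to $1$ as $R\to\infty$.
\end{itemize}
In the same sense, $n_{\mathrm{emb}}$ is the threshold for $z$ to be an embedding.
\end{theorem}

\begin{proof}
For (a), work on a closed ball containing $\Omega$. For $n\ge n_{\mathrm{emb}}$, Lemma~\ref{lem:upper} gives $E=S=\emptyset$. Let $n^*\le n<n_{\mathrm{emb}}$. For type II, the lemma gives $E=\emptyset$ and $\codim S\ge\kappa_{s-1}$. For types III and IV, it gives $\codim E\ge\kappa_s$ and $\codim S>\kappa_s$. In each case, Theorem~\ref{thm:SW} and Lemma~\ref{lem:closure} give universality on the ball. Universality on $\Omega$ follows by extension and restriction.

For (b), work on $\Omega'$. If $n<D$, then $z$ is constant along some direction, so $\codim E=0$. If $D\le n<n^*$, then on the event of Lemma~\ref{lem:lower} we have $\codim S=n-D+1<(s-1)p$ for type II, and $\codim E=n-D<\kappa_s$ for types III and IV. So condition (iii) of Theorem~\ref{thm:SW} fails, and therefore so does (ii). For every $n<n_{\mathrm{emb}}$, the same events give $E\cup S\neq\emptyset$.
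\end{proof}

In particular, for sine features with $D+4\le n\le2D$ and large $R$, the network is almost surely universal in $H^2$, although with probability close to $1$ its feature map is not injective.

\subsection{Convergence of the least-squares solver}
A solver only has to make a residual small, so it might need fewer feature nodes than universality does. For elliptic equations it does not. Let $\Omega$ be convex or have smooth boundary, let $\Gamma:\R\to\R$ be nondecreasing and Lipschitz, and let $u^*\in H^2(\Omega)$ solve
\[
\Delta u-\Gamma(u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\]
This includes the Poisson and nonlinear Helmholtz benchmarks of~\cite{PIBLS}. Let $\hat u_m$ minimize over $V_{n,m}$ the integral form of the physics-informed loss,
\[
\mathcal L(\hat u)=\|\Delta\hat u-\Gamma(\hat u)-f\|_{L^2(\Omega)}^2+\|\hat u-g\|_{L^2(\partial\Omega)}^2 .
\]

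\begin{theorem}[Threshold for the Solver]\label{thm:solver}
If $n\ge n^*(2,2)$, then almost surely, for every $u^*$, we have $\mathcal L(\hat u_m)\to0$, and $\hat u_m\to u^*$ in $L^2(\Omega)$ and in $H^2$ on interior balls. If $n<n^*(2,2)$ and $R$ is large, then with positive probability $\inf_m\mathcal L(\hat u_m)>0$ for one of the linear solutions $u^*=x_d$.
\end{theorem}

\begin{proof}
The error $e=\hat u-u^*$ satisfies $\Delta e-qe=r$, where $r$ is the interior residual and $0\le q\le\operatorname{Lip}\Gamma$. Solve $\Delta\psi-q\psi=e$ with $\psi\in H^1_0(\Omega)$. Elliptic regularity~\cite{Grisvard} gives $\|\psi\|_{H^2}\le C\|e\|_{L^2}$, uniformly in $q$. Green's formula gives $\|e\|_{L^2}^2=\int_\Omega r\psi+\int_{\partial\Omega}e\,\partial_\nu\psi$. Combining this with interior regularity and the trace theorem, we obtain
\[
C^{-1}\big(\|e\|_{L^2(\Omega)}^2+\|e\|_{H^2(\Omega')}^2\big)\le\mathcal L(\hat u)\le C\|e\|_{H^2(\Omega)}^2
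\]
for each interior ball $\Omega'$. In particular, $\mathcal L$ is coercive on $V_{n,m}$, so minimizers exist. Both claims now follow from Theorem~\ref{thm:count}.
\end{proof}

\subsection{Closed manifolds and trained features}
On a Euclidean domain, choosing $\phi=\tanh$ avoids the $\kappa_s$ extra nodes. On a closed manifold they can be unavoidable for every analytic feature map. Let $\bar{\mathsf w}_j$ denote the dual Stiefel--Whitney classes, the components of the inverse of the total Stiefel--Whitney class. The lower bound below adapts the classical equivariant obstruction to embeddings~\cite{Wu}.

\begin{theorem}[Whitney Theorem in Sobolev Spaces]\label{thm:manifold}
Let $\Omega$ be a compact analytic $D$-dimensional submanifold without boundary of a Euclidean space, and let the feature nodes act on the ambient coordinates.
\begin{itemize}
\item[(a)] If $\phi=\tanh$ and $n\ge\min\{D+\kappa_s,2D+1\}$, then the network is almost surely universal in $W^{s,p}(\Omega)$.
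\item[(b)] If $\bar{\mathsf w}_j(T\Omega)\ne0$ for some $j<\kappa_s$, then there is no analytic $z:\Omega\to\R^n$ with $n\le D+j$ for which $\A(z)$ is dense in $W^{s,p}(\Omega)$.
\end{itemize}
In particular, if $D\ge\kappa_s$ is a power of two, then the least number of analytic features that is universal in $W^{s,p}(\mathbb{RP}^D)$ is exactly $D+\kappa_s$.
\end{theorem}

\begin{proof}
For (a), the sets $E$ and $S$ are those of the linear map $x\mapsto Wx$, where $W$ has rows $w_i$. For a fixed vector $e\ne0$, the condition $We=0$ has codimension $n$. Pairs of distinct points form a set of dimension $2D$, and unit tangent vectors form one of dimension $2D-1$. As in Lemma~\ref{lem:upper}, (S3) gives $\dim E\le2D-n$ and $\dim S\le2D-1-n$ almost surely. Now apply Theorem~\ref{thm:SW} and Lemma~\ref{lem:closure}.

For (b), suppose that $\A(z)$ is dense. Appending zero components, assume that $n=D+j$. Theorem~\ref{thm:SW} gives $\dim\overline E<D-j$. Every mod $2$ homology class is represented by a smooth map from a closed manifold~\cite{Thom}. So there are a closed $j$-manifold $P$ and a smooth map $\gamma:P\to\Omega$ such that the bundle $\tau=\gamma^*T\Omega$ satisfies $\langle\bar{\mathsf w}_j(\tau),[P]\rangle=1$. By (S2), $\overline E$ is a finite union of submanifolds. By transversality, we may therefore assume that $\gamma(P)$ misses $\overline E$.

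The map $\Phi(q,y)=z(y)-z(\gamma(q))$ on the closed $n$-manifold $P\times\Omega$ then vanishes exactly on the graph of $\gamma$. For small $\delta>0$, the points $(q,\exp_{\gamma(q)}\delta v)$ with $|v|=1$ form the boundary of a tubular neighborhood of this graph. This boundary is a copy of the sphere bundle $\Sigma$ of $\tau$. The map $\Phi/|\Phi|:\Sigma\to\mathbb S^{n-1}$ extends over the complement of the neighborhood, so its degree is $0$ mod $2$. Since $\gamma(P)$ has positive distance from $\overline E$, the homotopy
\[
z(\exp_{\gamma(q)}\delta v)-z(\exp_{\gamma(q)}(-t\delta v)),\qquad0\le t\le1,
\]
never vanishes. At $t=1$ it is odd in $v$. It thus induces a map $\mathbb P(\tau)\to\mathbb{RP}^{n-1}$ of degree $0$ mod $2$, which pulls the tautological class back to the tautological class $\omega\in H^1(\mathbb P(\tau);\mathbb Z_2)$. Hence $\langle\omega^{n-1},[\mathbb P(\tau)]\rangle=0$. However, the projective bundle relation $\sum_i\mathsf w_i(\tau)\omega^{D-i}=0$ gives
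\[
\langle\omega^{D-1+j},[\mathbb P(\tau)]\rangle=\langle\bar{\mathsf w}_j(\tau),[P]\rangle=1,
\]
a contradiction.

Finally, if $D$ is a power of two and $a$ generates $H^1(\mathbb{RP}^D;\mathbb Z_2)$, then $\bar{\mathsf w}(T\mathbb{RP}^D)=(1+a)^{-D-1}=1+a+\dots+a^{D-1}$. Apply (b) with $j=\kappa_s-1$.
\end{proof}

\subsection{Size of the output weights}
We return to a definable domain $\Omega\subset\R^D$ and take $p=2$, $s\ge1$ and $\xi=\tanh$. Let $B(\epsilon)$ be the infimum of the numbers $B$ such that each coordinate function is within $\epsilon$ in $H^s(\Omega)$ of a network with $\|\Wout\|_1\le B$. Any number of enhancement nodes may be used. Constants in this subsection may depend on $z$, $\Omega$, $s$ and $R$.

\begin{theorem}[Cost of Dropping the Embedding]\label{thm:weights}
Let $z$ be analytic near $\Omega$ and put $K=E\cup S$. Almost surely, the following hold as $\epsilon\to0$.
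\begin{itemize}
\item[(a)] If $\codim E=2s\le\codim S$, then $\log\log B(\epsilon)\asymp\epsilon^{-2}$.
\item[(b)] If $K\ne\emptyset$ and $\codim K>2s$, then $\log\log B(\epsilon)\asymp\log(1/\epsilon)$.
\item[(c)] If $K=\emptyset$, then $\log B(\epsilon)\le C\log^3(1/\epsilon)$.
\end{itemize}
\end{theorem}

By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, case (a) occurs with positive probability for types III and IV when $n=D+2s<n_{\mathrm{emb}}$ and $R$ is large. For sine features, its probability tends to $1$ as $R\to\infty$.

\begin{proof}
We prove the lower bounds first, and then construct the approximants.

\step{A derivative bound} Let $e=x_d-\hat u$, where $\|\Wout\|_1\le B$ and $\|e\|_{H^s}\le\epsilon\le1$. Put $L=\log(3+B)$. We claim that, for each fixed $r$,
\begin{equation}\label{eq:markov}
\|e\|_{C^r(\Omega)}\le CL^{2r+D}.
\end{equation}
On a fixed complex neighborhood of $\Omega$, the map $z$ is holomorphic and bounded, and $|\operatorname{Im}(v\cdot z)|\le\pi/4$ for all $v\in[-R,R]^n$. There $|h_j|\le1$ for all $j$, so $|e|\le C(1+B)$. Each $x\in\Omega$ is the vertex of a cone in $\Omega$ that is congruent to a fixed small convex cone. By Cauchy's estimates, the Taylor polynomial $P$ of $e$ at $x$ of degree $k=\lceil CL\rceil$ is within $1$ of $e$ in $C^r$ on this cone. In particular, $\|P\|_{L^2}\le C$ on the cone. On a convex body, Markov's inequality $\|\nabla P\|_\infty\le Ck^2\|P\|_\infty$ holds~\cite{Wilhelmsen}, and it implies $\|P\|_\infty\le Ck^D\|P\|_{L^2}$. This proves \eqref{eq:markov}.

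\step{Lower bounds} In case (a), we use the frequency splitting of Brezis and Gallouet~\cite{BG}. For $g\in C_c^\infty(\R^{2s})$ and $t\ge2$, split the Fourier inversion integral at radius $t$. The Cauchy--Schwarz inequality gives
\[
|g(0)|\le C\big(\sqrt{\log t}\,\|g\|_{H^s}+t^{-1}\|g\|_{H^{s+1}}\big).
\]
Take $\Lambda$ and $d$ from \eqref{eq:Lambda}. The discs $M$ and $\iota(M)$ have codimension $2s$. Extend $e$ to $\R^D$, localize, flatten each disc, and apply the last inequality on each normal slice. Integrating over the discs and using \eqref{eq:markov}, we get
\[
0<|\Lambda(x_d)|=|\Lambda(e)|\le C\big(\epsilon\sqrt{\log t}+t^{-1}L^{2s+2+D}\big).
\]
Choosing $t$ to be a large constant times $L^{2s+2+D}$ yields $\log L\ge\epsilon^{-2}/C$ for small $\epsilon$.

In case (b), either $e(x)-e(y)=x_d-y_d$ at a fixed pair $x\ne y$ with $z(x)=z(y)$, or $\tau\cdot\nabla e(x)=\tau_d$ for a fixed unit vector $\tau\in\ker J(x)$. For a suitable $d$, this bounds $\|e\|_{C^1}$ from below. Sobolev embedding, interpolation and \eqref{eq:markov} give
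\[
1\le C\|e\|_{H^{D+2}}\le C\|e\|_{L^2}^{1/2}\|e\|_{H^{2D+4}}^{1/2}\le C\epsilon^{1/2}L^{C}.
\]
Hence $\log L\ge\log(1/\epsilon)/C$ for small $\epsilon$.

\step{From polynomials to networks} Fix a cube $Q\supset z(\Omega)$. Let $P$ be a polynomial on $\R^n$ of degree at most $k$, where $k\ge2$, that is bounded by a constant on a fixed ball. Its coefficients are then at most $C^k$. We claim that some network satisfies
\begin{equation}\label{eq:poly}
\|P\circ z-\hat u\|_{H^s}\le2^{-k},\qquad \|\Wout\|_1\le\exp(Ck^3).
\end{equation}
We use finite differences, as in~\cite{Mhaskar}. For $|\alpha|\le k$, choose $j\in\{0,1\}$ so that $l=|\alpha|+j$ is odd. Then $\tanh^{(l)}(0)$ is a nonzero integer, and
\[
\tanh^{(l)}(0)\,\zeta^\alpha=\partial_v^\alpha\partial_\beta^j\tanh(v\cdot\zeta+\beta)\big|_{v=0,\,\beta=0}.
\]
Replace this derivative by the forward difference quotient with step $h$, whose coefficients have absolute sum $(2/h)^l$. Since $\|\tanh^{(i)}\|_\infty\le C^i\,i!$, the error in $C^s(Q)$ is at most $hk^{Ck}$. Take $h=\exp(-C'k^2)$ with $C'$ large, and sum over $\alpha$. This gives \eqref{eq:poly} with error at most $2^{-k-1}$ and with finitely many parameters $(v,\beta)\in[-R,R]^{n+1}$. The sampled parameters are almost surely dense in this cube, so each $(v,\beta)$ can be replaced by a sufficiently close sampled one.

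\step{Upper bound in (c)} Here $z$ embeds a neighborhood of $\Omega$. Composing $x_d\circ z^{-1}$ with the nearest-point projection onto the image gives a function $F$ with $F\circ z=x_d$ that is analytic near a compact neighborhood $Y\subset\R^n$ of $z(\Omega)$. Compact subsets of $\R^n$ are polynomially convex. The Bernstein--Walsh--Siciak theorem~\cite{Siciak} therefore gives polynomials $P_k$ of degree at most $k$ that converge to $F$ uniformly on $Y$ at a geometric rate. Markov's inequality, applied to $P_{k+1}-P_k$ on small balls in $Y$, gives geometric convergence of the derivatives on $z(\Omega)$. Now use \eqref{eq:poly} with $k=\lceil C\log(1/\epsilon)\rceil$.

\step{Cutting off the exceptional set} In cases (a) and (b), put $c=\codim K\ge2s$. Let $\rho$ be a regularized distance to $\overline K$~\cite{Stein}, so that $\rho\asymp\dist(\cdot,K)$ and $|\partial^\alpha\rho|\le C\rho^{1-|\alpha|}$. Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For small $t>0$, put
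\[
\chi_t=\vartheta(\log\rho/\log t),\qquad u_t=(1-\chi_t)\,x_d,\qquad A_t=\{x\in\Omega:\rho(x)\ge t\},
\]
with $\chi_t=1$ on $\overline K$. For $|\alpha|\ge1$, the derivative $\partial^\alpha\chi_t$ is supported in $\{t\le\rho\le\sqrt t\}$ and is bounded by $C\rho^{-|\alpha|}/\log(1/t)$. Summing over dyadic shells with (S4) gives
\begin{equation}\label{eq:cut}
\|x_d-u_t\|_{H^s}^2\le
\begin{cases}C/\log(1/t),&c=2s,\\ C\sqrt t,&c>2s.\end{cases}
\end{equation}

\step{Factoring through $z$} Consider the infimum of the quantities $|z(x)-z(y)|/|x-y|$ and $|J(x)\tau|$, over $x\in\Omega$ with $\dist(x,K)\ge t$, $y\in\Omega\setminus\{x\}$ and $|\tau|=1$. It is a definable function of $t$. It is positive by compactness, since otherwise a limit point of the $x$'s would lie in $E$ or $S$. By (S4), there is $a>0$ such that both quantities are at least $\mu=t^a$ whenever $x\in A_t$ and $t$ is small.

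For $x_0\in A_t$, let $J^+$ be the pseudoinverse of $J(x_0)$, so that $\|J^+\|\le1/\mu$. Put $\psi(x)=x_0+J^+(z(x)-z(x_0))$. Then $\|d\psi-I\|\le1/2$ on the ball of radius $r=\mu/C$ around $x_0$. So $\psi$ is injective there, its image contains the concentric ball of radius $r/2$, and its inverse has $C^{s+1}$ norm at most $\mu^{-C}$. Thus
\[
G(\zeta)=\psi^{-1}\big(x_0+J^+(\zeta-z(x_0))\big)
\]
is defined for $|\zeta-z(x_0)|<r\mu/2$. If $y\in\Omega$ and $z(y)$ lies in this ball, then $|y-x_0|<r/2$, and hence $G(z(y))=y$.

Take a partition of unity on $\R^n$ by lattice translates $\eta$ of a fixed bump, scaled so that the supports have diameter $r\mu/4$. For each $\eta$ whose support contains a point $z(x_0)$ with $x_0\in A_t$, choose one such $x_0$ and let $G_\eta$ be the corresponding map. Sum over these $\eta$ to define
\[
F=\sum\nolimits_\eta\eta\cdot(u_t\circ G_\eta).
\]
For $y\in\Omega$ we have $F(z(y))=u_t(y)\sum_\eta\eta(z(y))$. The last sum is $1$ on $A_t$, and $u_t=0$ on $\Omega\setminus A_t$. So $F\circ z=u_t$ on $\Omega$. Moreover, $|F|\le C$ and $\|F\|_{C^{s+1}}\le t^{-C}$.

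\step{Upper bounds in (a) and (b)} The simultaneous Jackson theorem~\cite{BBL} gives a polynomial $P$ of degree at most $k$ with $\|F-P\|_{C^s(Q)}\le C\|F\|_{C^{s+1}}/k$. Take $k=\lceil t^{-C'}\rceil$ with $C'$ large and apply \eqref{eq:poly}. The resulting network is within $t$ of $u_t$ in $H^s$ and has $\log\|\Wout\|_1\le t^{-C}$. By \eqref{eq:cut}, accuracy $\epsilon$ is reached with $t=\exp(-C\epsilon^{-2})$ in case (a), and with $t=\epsilon^4/C$ in case (b).
\end{proof}

\section{Conclusion}
A fixed analytic feature layer is universal in $W^{s,p}$ exactly when its double points are too thin to carry traces of functions and its singular points are too thin to carry traces of gradients. For PIBLS on a Euclidean domain, this means that $D$ feature nodes suffice with $\tanh$, and that $D+4$ suffice in $H^2$ with any nonconstant analytic activation. Both bounds are attained, the second for $D\ge3$. The embedding used in~\cite{PIBLS} is therefore unnecessary for universality, but it matters for computation: without it, even linear targets need output weights that are exponentially large in a power of $1/\epsilon$.

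Our results concern analytic activations, integer orders of smoothness and the integral form of the loss, and they do not bound the number of enhancement nodes. It remains open how fast the error decreases with that number when $n^*\le n<n_{\mathrm{emb}}$.

\end{document}
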